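\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Weighted $\ell_1$-Minimization for Sparse Recovery under Sharp Two-Order Isometry Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Needell, Saab and Woolf proved that $\ell_1$-minimization with arbitrary weights is stable and robust when an upper isometry bound of one order is not too large relative to a lower isometry bound of another order. We determine how large this ratio may be, for every weight vector and every pair of orders. Our sufficient condition and our counterexamples differ by a shift of two in the orders. The result is new even without weights: for $s$-sparse signals and the classical orders $as$ and $(a+1)s$, the admissible ratio rises from $a$ to the sharp value $4a+1$ as $s\to\infty$. To the same precision, we find the least possible value of $\|Ah\|_2$ for every vector $h$. For accurate support estimates, we also determine the asymptotically exact recovery region for a pair of two-sided restricted isometry constants in a range of orders.
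\end{abstract}

\begin{center}
{\bf Index Terms}\\
Compressed sensing, weighted $\ell_1$-minimization, restricted isometry property, sparse eigenvalues
\end{center}

\section{Introduction}

In compressed sensing, a nearly sparse signal $x\in\R^n$ is to be estimated from a vector $y\in\R^m$ satisfying
\begin{equation}\label{model}
\|y-Ax\|_2\le\epsilon,
\end{equation}
where $A$ is a known real matrix, typically with far fewer rows than columns. The standard estimator is a vector of least $\ell_1$ norm consistent with the data \cite{CRT}. When some coordinates are believed more likely than others to be large, they can be penalized less. Given weights $w\in[0,1]^n$, one then solves
\begin{equation}\label{WL1}
\min_{\tilde x}\ \|\tilde x\|_{1,w}\quad\text{subject to}\quad\|A\tilde x-y\|_2\le\epsilon,\qquad\text{where }\|\tilde x\|_{1,w}=\sum_{i=1}^n w_i|\tilde x_i|.
\end{equation}

The analysis of \eqref{WL1} by Needell, Saab and Woolf \cite{NSW} uses two facts about $A$: that $\|Av\|_2^2\ge L\|v\|_2^2$ for $k$-sparse $v$, and that $\|Av\|_2^2\le U\|v\|_2^2$ for $\ell$-sparse $v$. For sparsity level $s$ they take $k=(a+1)s$ and $\ell=as$, and they prove recovery when $U/L$ is below an explicit constant. The two facts play different roles, and there is no reason for their orders to agree. In this work we ask exactly which triples $(k,\ell,U/L)$ guarantee recovery.

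\subsection{Prior Work}

Vaswani and Lu \cite{VL} studied \eqref{WL1} with weight zero on a support estimate. Friedlander, Mansour, Saab and Y{\i}lmaz \cite{FMSY} allowed any single weight, and Mansour and Y{\i}lmaz \cite{MY} allowed several. The theorem of \cite{NSW}, recalled in Section \ref{sec:existing}, improves on \cite{MY}. The papers \cite{FMSY,MY,NSW} follow the argument of Cand\`es, Romberg and Tao \cite{CRT}, and inherit from it a condition involving two orders.

Later improvements use a single order. Without weights, the sharp bound on the restricted isometry constant $\delta_{ts}$ is $\sqrt{(t-1)/t}$ for $t\ge4/3$, by Cai and Zhang \cite{CZ}, and $t/(4-t)$ for $t<4/3$, by Zhang and Li \cite{ZL}. The same thresholds were recently established for the Lasso \cite{RYZ}. The method of \cite{CZ} was adapted to one weight by Chen and Li \cite{CL}, and to arbitrary weights by Chen and Ge \cite{CG}. The latter is the strongest improvement of \cite{NSW} that we know of in the literature. Extensions to weighted $\ell_p$-minimization appear in \cite{GCGL,GCN}.

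Separate lower and upper bounds are used in \cite{FL,BCT}, and sparse eigenvalues of different orders are standard in the analysis of the Lasso \cite{BRT}. Blanchard and Thompson \cite{BT} show that the choice of orders strongly affects the resulting guarantees for Gaussian matrices. The recovery conditions in these works are sufficient ones. We are not aware of an earlier determination of the threshold for two different orders, with or without weights.

Our proofs borrow several ideas. Comparing two averages of sparse vectors whose fluctuations cancel is the idea of \cite{CZ}. We separate the two orders by a rounding lemma related to pairwise independent sampling; see \cite{RN} for such constructions. The search for a worst-case sensing operator was posed as a semidefinite program, for a different problem, in \cite{ZSL}, and our dual variables are matrices of bounded factor width \cite{BCPT}. Lemma \ref{lem:direction} is a duality gap estimate of Shapley--Folkman type \cite{AE}.

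\subsection{Contribution}

Our main result, Theorem \ref{thm:main}, attaches a number $M$ to the weights, the support, the two orders and the ratio bound. Recovery is stable and robust if $M>1$, and it can fail if $M\le-1$. Raising both orders by one raises $M$ by one, so the threshold is located to within two units in every dimension. Proposition \ref{prop:closed} gives a closed form, which is sharp in a wide range. Proposition \ref{prop:contains} shows that for $s\ge2$ the theorem of \cite{NSW} is a special case, including its error constants.

We prove two complementary results. Theorem \ref{thm:envelope} identifies the least possible value of $\|Ah\|_2$ for each vector $h$. Theorem \ref{thm:twosided} treats pairs of two-sided constants. It shows in particular that $\delta_{3s}$ and $\delta_{4s}$ together can certify recovery when each exceeds its own sharp threshold.

\subsection{Organization}

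Section \ref{sec:existing} states the earlier results with which we compare. Section \ref{sec:main} contains our results and their proofs. Section \ref{sec:examples} evaluates the conditions in some examples, and Section \ref{sec:discussion} describes what remains open.

\section{Existing Results for Weighted $\ell_1$-Minimization with Non-uniform Weights}\label{sec:existing}

\begin{definition}
For $1\le j\le n$, let $L_j$ and $U_j$ be the minimum and the maximum of $\|Av\|_2^2$ over $j$-sparse unit vectors $v\in\R^n$. The restricted isometry constant of order $j$ is $\delta_j=\max\{1-L_j,\,U_j-1\}$.
\end{definition}

Throughout, $T_0$ is a set of $s\ge1$ indices, $v_T$ is the vector that agrees with $v$ on $T$ and vanishes elsewhere, and
\[
D=\sum_{i\notin T_0}w_i|x_i|,\qquad \Omega^2=\sum_{i\in T_0}w_i^2 .
\]
The following is Theorem 2 of \cite{NSW} in our notation. The tail term written there equals $D$ once its terms are collected.

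\begin{thm}[Needell, Saab and Woolf \cite{NSW}]\label{thm:NSW}
Let $T_0$ index the $s$ largest entries of $x$ in magnitude. Let $w$ equal $\omega_j$ on disjoint sets $\widetilde T_j$, $j=1,\dots,N$, and $1$ elsewhere, where $1=\omega_0\ge\omega_1\ge\dots\ge\omega_N\ge0$. Write $|\widetilde T_j|=\rho_js$, $|\widetilde T_j\cap T_0|=\alpha_j\rho_js$ and
\[
K_N=\omega_N+\sum_{j=1}^N(\omega_{j-1}-\omega_j)\sqrt{1+\sum_{i\ge j}\rho_i(1-2\alpha_i)} .
\]
Let $a>1$ satisfy $as\in\mathbb Z$ and $a\ge\sum_j\rho_j(1-\alpha_j)$. Put $\kappa=a/K_N^2$, $L=1-\delta_{(a+1)s}$ and $U=1+\delta_{as}$. If $U<\kappa L$, that is, if $\delta_{as}+\kappa\delta_{(a+1)s}<\kappa-1$, then under \eqref{model} every minimizer $\hat x$ of \eqref{WL1} satisfies
\[
\|\hat x-x\|_2\le\frac{2(1+\sqrt\kappa)\,\epsilon+2(\sqrt L+\sqrt U)\,D/(K_N\sqrt s)}{\sqrt{\kappa L}-\sqrt U}.
\]
\end{thm}

\begin{remark}
Chen and Ge \cite[Theorem 3.1]{CG} prove stable and robust recovery when
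\begin{equation}\label{CG}
\delta_{ts}<\sqrt{\frac{t-d}{t-d+K_N^2}},\qquad t>d,
\end{equation}
where $d\ge1$ is explicit and equals $1$ if every $\alpha_j\ge1/2$. Up to rescaling $A$, a bound $\delta_k\le\delta<1$ is the same as $U_k/L_k\le(1+\delta)/(1-\delta)$. Conditions of a single order are therefore the case $\ell=k$ of our question.
\end{remark}

\section{Weighted $\ell_1$-Minimization with Two Isometry Orders}\label{sec:main}

We state the main results in Section \ref{sec:statement} and prove them in Sections \ref{sec:proof} and \ref{sec:closedproof}. Two-sided constants are treated in Section \ref{sec:twosided}.

\subsection{The Recovery Threshold for Arbitrary Weights}\label{sec:statement}

Fix $\kappa>1$ and put $\theta=1-1/\kappa$. For $z\in\C$ let $\chi(z)=(\re z)^2/|z|^2$, with $\chi(0)=0$. For $z\in\C^n$ let $\chi(z)=\sum_i\chi(z_i)$.

\begin{remark}
Complex numbers are only a bookkeeping device. If $\re z\ne0$, a multiple of a Bernoulli variable with mean $\re z$ and variance $(\im z)^2$ is nonzero with probability $\chi(z)$. Thus $\chi$ is an expected sparsity. On real vectors it counts the nonzero entries.
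\end{remark}

For $t\in[0,1]$, $u\ge0$ and $\beta\in\R$, define the scalar functions
\begin{align}
f_t(u)&=\inf_{z\in\C}\big\{\kappa|z|^2-|z+u|^2+t\chi(z+u)+(1-t)\chi(z)\big\},\label{f}\\
\Phi_t(\beta)&=\sup_{u\ge0}\big\{f_t(u)+\beta u\big\}.\notag
\end{align}
Both are finite, by Lemma \ref{lem:scalar} below, and both are $1$-Lipschitz in $t$. Let $c_i=w_i$ for $i\in T_0$ and $c_i=-w_i$ for $i\notin T_0$, and set
\begin{equation}\label{M}
F_t(\lambda)=\sum_{i=1}^n\Phi_t(\lambda c_i),\qquad
M(k,\ell)=\min_{0\le t\le1}\Big\{tk+(1-t)\ell-\inf_{\lambda\ge0}F_t(\lambda)\Big\}.
\end{equation}
In the setting of Theorem \ref{thm:NSW}, the sum $F_t$ has at most $2N+2$ distinct terms. Their multiplicities are determined by $n$, $s$, $\rho_j$ and $\alpha_j$.

\begin{thm}\label{thm:main}
Let $w\in[0,1]^n$ and $T_0$ be arbitrary, let $\kappa>1$, and let $2\le k,\ell\le n$ be integers.
\begin{enumerate}
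\item[(a)] If $M(k,\ell)>1$, then there is $b>0$ with the following property:
\begin{equation}\label{B}
\text{for each $t\in[0,1]$, some $\lambda\ge0$ satisfies }\ F_t(\lambda)+b\lambda^2\le t(k-1)+(1-t)(\ell-1).
\end{equation}
Whenever \eqref{B} holds with $b>0$, and $A$ has $L_k\ge L>0$ and $U_\ell\le U<\kappa L$, every $x$ satisfying \eqref{model} and every minimizer $\hat x$ of \eqref{WL1} obey
\begin{equation}\label{error}
\|\hat x-x\|_2\le\frac{2(1+\sqrt\kappa)\,\epsilon+(\sqrt L+\sqrt U)\,D/\sqrt b}{\sqrt{\kappa L}-\sqrt U}.
\end{equation}
\item[(b)] If $M(k,\ell)\le-1$, then there are a matrix $A\in\R^{(n-1)\times n}$ with $L_k\ge1$ and $U_\ell\le\kappa$, and a signal $x$ with support $T_0$, such that $x$ is not the unique minimizer of \eqref{WL1} for $y=Ax$ and $\epsilon=0$.
\end{enumerate}
\end{thm}

\begin{remark}
We have $M(k+2,\ell+2)=M(k,\ell)+2$. Suppose that some argument guarantees exact recovery on $T_0$ for all matrices with $U_\ell/L_k\le\kappa$. Then $M(k,\ell)>-1$ by (b), so (a) applies at the orders $k+2$ and $\ell+2$, provided these are at most $n$. In this sense Theorem \ref{thm:main} contains every recovery condition of this form, including \eqref{CG}, up to a shift of two.
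\end{remark}

\begin{remark}
Property \eqref{B} is preserved when $k-1$, $\ell-1$, $b$ and the multiplicities of the $c_i$ are multiplied by a common factor. Thus $D/\sqrt b$ has the usual scaling $D/\sqrt s$.
\end{remark}

The next result makes the threshold explicit.

\begin{prop}\label{prop:closed}
Let $2\le k,\ell\le n$, let $S=\{i\in T_0:w_i>0\}$, and put
\[
k'=k-|S|-\theta\sum_{i\notin S}(1-w_i).
\]
\begin{enumerate}
\item[(a)] Property \eqref{B} holds if $k'>1$ and
\[
(\kappa-1)(\Omega^2+4b)\le\Big(\sqrt{k'-1}+\sqrt{\min\{k',\ell\}-1}\Big)^2 .
\]
\item[(b)] Suppose that $\ell\le k'$, that $w_i\ge2/(\kappa-1)$ on $S$, and that $w_i\in\{0,1\}$ off $S$. If
\[
(\kappa-1)\Omega^2>\big(\sqrt{k'}+\sqrt\ell\big)^2,
\]
then the conclusion of Theorem \ref{thm:main}(b) holds once the number of indices of weight $1$ outside $T_0$ is large enough.
\end{enumerate}
\end{prop}

\begin{remark}\label{rem:4a}
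Take $k=(a+1)s$ and $\ell=as$, and suppose that $w_i=1$ off $T_0$ and $\Omega>0$. Then $k'\ge\ell$, and recovery is stable and robust when
\[
U_{as}/L_{(a+1)s}<1+4(as-1)/\Omega^2 .
\]
If $w_i\ge\Omega^2/(2as)$ on $T_0$, then no bound larger than $1+4as/\Omega^2$ is valid for all $n$. Without weights, the threshold therefore lies between $4a+1-4/s$ and $4a+1$. The constant in \cite{CRT,NSW} is $a$.
\end{remark}

Against Theorem \ref{thm:NSW}, not even the shift in the orders is lost.

\begin{prop}\label{prop:contains}
Under the hypotheses of Theorem \ref{thm:NSW} with $s\ge2$, property \eqref{B} holds for $k=(a+1)s$, $\ell=as$, $\kappa=a/K_N^2$ and $b=sK_N^2/4$. For these values, \eqref{error} is the bound of Theorem \ref{thm:NSW}.
\end{prop}

\begin{proof}
The hypothesis $U<\kappa L$ forces $\kappa>1$. For $u\in[0,1]$, let $v(u)$ be the indicator vector of the symmetric difference of $T_0$ and $\{i:w_i\le u\}$. Then $\sqrt s\,K_N=\int_0^1\|v(u)\|_2\,du\ge\|\int_0^1v(u)\,du\|_2$, so
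\[
\ell/\kappa=sK_N^2\ge\Omega^2+\sum_{i\notin T_0}(1-w_i)^2 .
\]
Write the last sum as $\beta^2\ell/\kappa$ with $\beta\ge0$. Then $\kappa(\Omega^2+4b)\le(2-\beta^2)\ell$. At most $\ell$ indices outside $T_0$ have $w_i<1$. By Cauchy--Schwarz, $E:=\sum_{i\notin T_0}(1-w_i)\le\ell\beta\sqrt{1-\theta}$. Since $\ell\ge3$,
\[
\frac{(\kappa-1)(\Omega^2+4b)}4+\theta E\le\theta\ell\Big(\frac12-\frac{\beta^2}4+\beta\sqrt{1-\theta}\Big)\le\theta\Big(\frac32-\theta\Big)\ell\le\frac{9\ell}{16}\le\ell-1 .
\]
As $\min\{k',\ell\}\ge\ell-\theta E$, Proposition \ref{prop:closed}(a) applies.
\end{proof}

Behind Theorem \ref{thm:main} is a statement that does not involve weights. Call $z,z'\in\C^n$ an \emph{$h$-pair} if, for some $\gamma\in[0,\pi/2]$,
\[
\re z'=\cos\gamma\,\re z+\sin\gamma\,h,\qquad \im z'=\im z .
\]
Let $\cE_{k,\ell}(h)$ be the supremum of $\|z'\|_2^2-\kappa\|z\|_2^2$ over $h$-pairs with $\chi(z')\le k$ and $\chi(z)\le\ell$.

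\begin{thm}\label{thm:envelope}
For every $h\in\R^n$ and all $2\le k,\ell\le n$,
\[
\cE_{k-1,\ell-1}(h)\le\min\big\{\|Ah\|_2^2:\ L_k\ge1,\ U_\ell\le\kappa\big\}\le\cE_{k,\ell}(h),
\]
where the minimum is over real matrices with $n$ columns.
\end{thm}

\begin{remark}
Taking infima over any set of vectors $h$, Theorem \ref{thm:envelope} gives the best restricted eigenvalue bound on that set that can be deduced from $L_k$ and $U_\ell$, up to a shift of one in the orders.
\end{remark}

\subsection{Proof of Main Results}\label{sec:proof}

{\bfseries Proof Roadmap.} Theorems \ref{thm:main} and \ref{thm:envelope} follow from seven lemmas.
\begin{itemize}
\item \textit{Lemmas \ref{lem:round} and \ref{lem:soft} -- Rounding and Extended Isometry Bounds}: The isometry bounds remain true when sparsity is replaced by $\chi$, at the cost of one unit in the order.
\item \textit{Lemma \ref{lem:matrix} -- Worst-Case Matrix}: Semidefinite duality shows that a single $h$-pair captures everything that the two bounds imply about $\|Ah\|_2$.
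\item \textit{Lemmas \ref{lem:scalar} and \ref{lem:cert} -- Scalar Estimates and Certificate}: The search for a good pair separates over the coordinates. This is where $f_t$ arises.
\item \textit{Lemmas \ref{lem:null} and \ref{lem:direction} -- Prescribed Null Vector and Worst-Case Direction}: When $M\le-1$, a direction along which the objective does not increase can be placed in the null space.
\end{itemize}

{\bfseries Proof Notation.} We write $e_i$ for the standard basis vectors, $\one_T$ for the indicator vector of $T$, and $|h|$ for the vector of absolute values of $h$. For $z\in\C^n$, put
\[
\|z\|_A^2=\|A\re z\|_2^2+\sum_i\|Ae_i\|_2^2\,(\im z_i)^2 .
\]
This is a seminorm on $\C^n$ regarded as a real vector space, and $\|h\|_A=\|Ah\|_2$ for real $h$.

\begin{lemma}[Rounding]\label{lem:round}
Let $\varphi(v)=\varphi_0+\langle g,v\rangle+v^TBv$, where $B$ is symmetric with zero diagonal. If $\varphi\ge0$ at every $v\in\{0,1\}^n$ with at most $k$ ones, then $\varphi\ge0$ on $\Pi=\{v\in[0,1]^n:\sum_iv_i\le k-1\}$.
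\end{lemma}

\begin{proof}
Among the minimizers of $\varphi$ on $\Pi$, choose $\pi$ so that $J=\{i:0<\pi_i<1\}$ has the fewest elements. It suffices to find a binary vector with at most $k$ ones at which $\varphi\le\varphi(\pi)$. We may assume $J\neq\emptyset$.

Suppose $\sum_i\pi_i<k-1$. A coordinate in $J$ can then move in both directions. Since $\varphi$ is affine in that coordinate, it is constant in it, and setting the coordinate to zero contradicts the choice of $\pi$. So $\sum_i\pi_i=k-1$, and $r=\sum_{i\in J}\pi_i$ is an integer with $1\le r\le|J|-1$.

Freeze the coordinates outside $J$ and work in $\R^J$. By minimality along directions with zero sum, $B$ is positive semidefinite on those directions, and for some $\lambda\in\R$,
\[
\varphi(\pi+v)-\varphi(\pi)=-\lambda\sum_iv_i+v^TBv\qquad(v\in\R^J).
\]
The vectors $e_i-\pi/r$ have zero sum. Hence there are Euclidean vectors $u_i$, $i\in J$, with $\langle u_i,u_j\rangle=(e_i-\pi/r)^TB(e_j-\pi/r)$. They satisfy $\sum_i\pi_iu_i=0$ and $\|u_i-u_j\|_2^2=-2B_{ij}$. Consequently
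\[
v^TBv=\Big\|\sum_iv_iu_i\Big\|_2^2-\Big(\sum_iv_i\Big)\Big(\sum_iv_i\|u_i\|_2^2\Big).
\]
The step $v=-\pi$ stays in $\Pi$, so minimality gives $\lambda\ge\sum_i\pi_i\|u_i\|_2^2$. For $T\subset J$ with $|T|=r+1$, the step $v=\one_T-\pi$ has sum $1$. Therefore
\[
\varphi(\one_T)-\varphi(\pi)\le\Big\|\sum_{i\in T}u_i\Big\|_2^2-\sum_{i\in T}\|u_i\|_2^2=:\Gamma(T).
\]
Together with the frozen coordinates, $\one_T$ has exactly $k$ ones. It remains to find such a $T$ with $\Gamma(T)\le0$.

Let $T$ minimize $\Gamma$. Put $\bar u=\sum_{i\in T}u_i$, $\tilde u=\sum_{j\in J\setminus T}\pi_ju_j$ and $\beta=\sum_{j\in J\setminus T}\pi_j$. Then
\[
\sum_{i\in T}(1-\pi_i)=1+\beta,\qquad\sum_{i\in T}(1-\pi_i)u_i=\bar u+\tilde u .
\]
We claim that $\|\bar u\|_2^2\le\sum_{i\in T}(1-\pi_i)\|u_i\|_2^2$, which implies $\Gamma(T)\le0$. If $\beta=0$, this is Jensen's inequality. Let $\beta>0$. Exchanging $i\in T$ for $j\in J\setminus T$ cannot decrease $\Gamma$, so $\langle u_j-u_i,\bar u-u_i\rangle\ge0$. Multiply by $(1-\pi_i)\pi_j$ and sum over $i$ and $j$. This gives
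\[
0\le-\|\tilde u\|_2^2-\beta\|\bar u\|_2^2+\beta\sum_{i\in T}(1-\pi_i)\|u_i\|_2^2,
\]
and the claim follows.
\end{proof}

\begin{lemma}[Extended Isometry Bounds]\label{lem:soft}
Let $z\in\C^n$. If $\chi(z)\le k-1$, then $\|z\|_A^2\ge L_k\|z\|_2^2$. If $\chi(z)\le\ell-1$, then $\|z\|_A^2\le U_\ell\|z\|_2^2$.
\end{lemma}

\begin{proof}
Let $W=A^TA-L_kI$, $\mu=\re z$ and $\pi_i=\chi(z_i)$. Put $p_i=\mu_i/\pi_i$ if $\mu_i\ne0$, and $p_i=0$ otherwise. Consider
\[
\varphi(v)=\sum_iW_{ii}p_i^2v_i+\sum_{i\ne j}W_{ij}p_ip_jv_iv_j .
\]
At a binary $v$ with at most $k$ ones, this is the quadratic form of $W$ at the $k$-sparse vector $(p_iv_i)_i$, so it is nonnegative. By Lemma \ref{lem:round} and $W_{ii}\ge0$,
\[
0\le\varphi(\pi)=\mu^TW\mu+\sum_{i:\mu_i\ne0}W_{ii}(\im z_i)^2\le\|z\|_A^2-L_k\|z\|_2^2 .
\]
For the second claim, take $W=U_\ell I-A^TA$.
\end{proof}

\begin{lemma}[Worst-Case Matrix]\label{lem:matrix}
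The minimum in Theorem \ref{thm:envelope} is attained, and it is at most $\cE_{k,\ell}(h)$.
\end{lemma}

\begin{proof}
In terms of $G=A^TA$, we minimize $h^TGh$ over $G\succeq0$, subject to $G_{TT}\succeq I$ for $|T|=k$ and $G_{TT}\preceq\kappa I$ for $|T|=\ell$. The feasible set is compact, and $\frac{1+\kappa}2I$ is strictly feasible. By semidefinite duality, the minimum equals $\tr P-\kappa\tr Q$ for some $P\preceq Q+hh^T$. Here $P$ and $Q$ are sums of positive semidefinite matrices supported on principal blocks of sizes $k$ and $\ell$, respectively.

Write $P=XX^T$ and $Q=YY^T$, where the columns of $X$ are $k$-sparse and those of $Y$ are $\ell$-sparse. Let $X_i$ and $Y_i$ denote the rows. Douglas' lemma \cite{Douglas} states that $XX^T\preceq ZZ^T$ implies $X=ZC^T$ for a contraction $C$. Apply it with $Z=[Y\ h]$. Then $X_i=C(Y_i,h_i)$ for all $i$, and we can write
\[
C(v,\eta)=Ov+\eta\sin\gamma\,\xi,\qquad\|\xi\|_2=1,\quad\gamma\in[0,\pi/2],
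\]
with $O$ linear. The vector $C^T\xi=(O^T\xi,\sin\gamma)$ has norm at most $1$. So $O^T\xi=\cos\gamma\,\zeta$ with $\|\zeta\|_2\le1$, where we take $\zeta=0$ if $\cos\gamma=0$. Define
\[
\mu_i=\langle Y_i,\zeta\rangle,\qquad\mu_i'=\langle X_i,\xi\rangle=\cos\gamma\,\mu_i+\sin\gamma\,h_i,\qquad V_i=\|Y_i\|_2^2-\mu_i^2\ge0 .
\]
Then $z_i=\mu_i+\mathrm i\sqrt{V_i}$ and $z_i'=\mu_i'+\mathrm i\sqrt{V_i}$ form an $h$-pair with $|z_i|=\|Y_i\|_2$.

We next show that $|z_i'|\ge\|X_i\|_2$. Let $\eta=\mu_i\tan\gamma$, or $\eta=0$ if $\cos\gamma=0$. The component of $C(Y_i,\eta)$ along $\xi$ has square $\mu_i^2+\eta^2$. Its component orthogonal to $\xi$ does not depend on $\eta$, so it equals that of $X_i$. Since $C$ is a contraction,
\[
\big(\|X_i\|_2^2-(\mu_i')^2\big)+\mu_i^2+\eta^2\le\|Y_i\|_2^2+\eta^2,
\]
which is the desired inequality. It follows that $\|z'\|_2^2-\kappa\|z\|_2^2\ge\tr P-\kappa\tr Q$.

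Finally, Cauchy--Schwarz gives $(\mu_i')^2\le\|X_i\|_2^2\sum_{j:X_{ij}\ne0}\xi_j^2$. Hence $\chi(z')\le\sum_i\sum_{j:X_{ij}\ne0}\xi_j^2\le k$, because each column of $X$ is $k$-sparse. In the same way, $\chi(z)\le\ell$.
\end{proof}

\begin{lemma}[Scalar Estimates]\label{lem:scalar}
Let $p=\min\{t,1/2\}$ and $\lambda_t=2\sqrt{(\kappa-1)p(1-p)}$. For $u\ge0$ the following hold.
\begin{enumerate}
\item[(i)] $f_t$ is continuous, $f_t(0)=0$, and $-u^2/\theta\le f_t(u)\le1-u^2/\theta$.
\item[(ii)] $f_t(u)\le\min\{t-u^2,\ \theta t,\ \lambda_tu\}$.
\item[(iii)] If $d\in[1,\kappa]$, $\sigma^2\le t(d-1)$, $\tau^2\le(1-t)(\kappa-d)$ and $\sigma-\tau=du$, then $f_t(u)\ge(\sigma+\tau)u$.
\end{enumerate}
\end{lemma}

\begin{proof}
Clearly $f_t(0)=0$. The minimum over $z$ of $\kappa|z|^2-|z+u|^2$ is $-u^2/\theta$, and the other terms in \eqref{f} sum to a number in $[0,1]$. This proves the bounds in (i).

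The choices $z=0$ and $z=\mathrm iu/\sqrt{\kappa-1}$ give the first two bounds in (ii). In view of the first, we may assume $0<\lambda_tu<1$ when proving the third. Put $V=\lambda_tu/(2(\kappa-1))$. Then $p(1-p)u^2/V=\lambda_tu/2<1$, so $p^2u^2<V$. Choose $z$ with $\re z=-pu$ and $|z|^2=V$. We have $|z+u|^2\ge V$ and $t(1-p)^2+(1-t)p^2=p(1-p)$. Hence
\[
f_t(u)\le(\kappa-1)V+p(1-p)u^2/V=\lambda_tu .
\]

Continuity at $0$ now follows from $-u^2/\theta\le f_t(u)\le\lambda_tu$. For $u>0$, the substitution $z=u\zeta$ shows that $f_t$ is a finite infimum of affine functions of $u^2$. It is therefore concave in $u^2$, and so continuous.

For (iii), the inequality of arithmetic and geometric means gives
\[
2\sigma\re(z+u)\le(d-1)|z+u|^2+t\chi(z+u),\qquad-2\tau\re z\le(\kappa-d)|z|^2+(1-t)\chi(z).
\]
Add these, and subtract $d(|z+u|^2-|z|^2)=2du\re z+du^2$ from both sides. The left side becomes $(\sigma+\tau)u$, and the right side becomes the expression in \eqref{f}.
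\end{proof}

\begin{lemma}[Certificate]\label{lem:cert}
Suppose that \eqref{B} holds and that $h\in\R^n$ satisfies $\langle c,|h|\rangle\ge-2D$. Then
\[
\inf\big\{\kappa\|z\|_2^2-\|z+h\|_2^2:\ \chi(z+h)\le k-1,\ \chi(z)\le\ell-1\big\}\le D^2/b .
\]
\end{lemma}

\begin{proof}
Use the variables $\mu_i=\re z_i$ and $V_i=|z_i|^2$, which range over the convex set $V_i\ge\mu_i^2$. Since $|z_i+h_i|^2=V_i+2\mu_ih_i+h_i^2$, the objective is affine. It is bounded below by $-\|h\|_2^2/\theta$. Each term of the two constraints is the square of an affine function divided by a nonnegative affine function, and so is convex. The point with $\mu=0$ and all $V_i$ large is strictly feasible. Hence the infimum equals the infimum of the Lagrangian for some pair of nonnegative multipliers.

Write these multipliers as $R^2t$ and $R^2(1-t)$, with $R\ge0$ and $t\in[0,1]$. If $R=0$, the choice $z=0$ shows that the value is at most $0$. If $R>0$, the Lagrangian separates over the coordinates, and the value is
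\[
R^2\Big(\sum_if_t(|h_i|/R)-t(k-1)-(1-t)(\ell-1)\Big).
\]
Take $\lambda$ from \eqref{B}. By the definition of $\Phi_t$,
\[
\sum_if_t(|h_i|/R)\le F_t(\lambda)-\lambda\langle c,|h|\rangle/R\le F_t(\lambda)+2\lambda D/R .
\]
So the value is at most $2\lambda RD-b\lambda^2R^2\le D^2/b$.
\end{proof}

\begin{lemma}[Prescribed Null Vector]\label{lem:null}
Suppose that $h\in[0,\infty)^n$ and $t\in[0,1]$ satisfy $\langle c,h\rangle\ge0$ and $\sum_if_t(h_i)\ge tk+(1-t)\ell$. Then the conclusion of Theorem \ref{thm:main}(b) holds.
\end{lemma}

\begin{proof}
Let $z,z'$ be an $h$-pair with $\chi(z')\le k$ and $\chi(z)\le\ell$. We show that $\|z'\|_2^2\le\kappa\|z\|_2^2$. This is clear if $\gamma=0$, since then $z'=z$. Otherwise put $v=z'/\sin\gamma-h$. The vector $\sin\gamma\,v$ arises from $z$ by multiplying the real parts by $\cos\gamma$. So $\sin\gamma\,\|v\|_2\le\|z\|_2$ and $\chi(v)\le\ell$. Also $\chi(v+h)=\chi(z')\le k$. By \eqref{f},
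\[
\kappa\|v\|_2^2-\|v+h\|_2^2\ge\sum_if_t(h_i)-tk-(1-t)\ell\ge0 .
\]
Multiplying by $\sin^2\gamma$ gives the claim.

Thus $\cE_{k,\ell}(h)\le0$, and Lemma \ref{lem:matrix} provides $A$ with $L_k\ge1$, $U_\ell\le\kappa$ and $Ah=0$. Since $f_t(0)=0$, we have $h\ne0$. So $A$ can be replaced by a matrix with $n-1$ rows and the same Gram matrix. Let $x=h_{T_0}+\one_{T_0}$. Then $x-h$ is feasible, differs from $x$, and satisfies $\|x-h\|_{1,w}=\|x\|_{1,w}-\langle c,h\rangle\le\|x\|_{1,w}$.
\end{proof}

\begin{lemma}[Worst-Case Direction]\label{lem:direction}
For each $t\in[0,1]$ there is $h\in[0,\infty)^n$ with $\langle c,h\rangle\ge0$ and $\sum_if_t(h_i)\ge\inf_{\lambda\ge0}F_t(\lambda)-1$.
\end{lemma}

\begin{proof}
Let $\mathcal H(\lambda)$ be the set of maximizers of $\sum_if_t(h_i)+\lambda\langle c,h\rangle$ over $[0,\infty)^n$. It is a product set, and the maximum is $F_t(\lambda)$. By Lemma \ref{lem:scalar}(i), it is nonempty and bounded, locally uniformly in $\lambda$. Hence the two sets
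\[
I_\pm=\{\lambda\ge0:\ \pm\langle c,h\rangle\ge0\text{ for some }h\in\mathcal H(\lambda)\}
\]
are closed, and they cover $[0,\infty)$. If $0\in I_+$ we are done, so assume $0\in I_-$. For large $\lambda$, the bound $f_t(u)\le\lambda_tu$ shows that $h_i=0$ is optimal whenever $c_i<0$. So $I_+$ is nonempty. By connectedness, there is $\lambda\in I_+\cap I_-$.

Pass from one of the two corresponding maximizers to the other, changing one coordinate at a time. This yields $h',h''\in\mathcal H(\lambda)$ that differ in at most one coordinate and satisfy $\langle c,h'\rangle\le0\le\langle c,h''\rangle$. Choose $h$ on the segment between them with $\langle c,h\rangle=0$. By Lemma \ref{lem:scalar}(i), the objective along this segment lies between a concave function and that function plus $1$. Its value at $h$ is therefore at least $F_t(\lambda)-1$.
\end{proof}

{\bfseries Putting the pieces together.} We first prove Theorem \ref{thm:envelope}. Its upper bound is Lemma \ref{lem:matrix}. For any $h$-pair, Cauchy--Schwarz gives $\|A\re z'\|_2^2\le\|A\re z\|_2^2+\|Ah\|_2^2$. If $\chi(z')\le k-1$ and $\chi(z)\le\ell-1$, then Lemma \ref{lem:soft} yields
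\[
\|z'\|_2^2\le\|z'\|_A^2\le\|z\|_A^2+\|Ah\|_2^2\le\kappa\|z\|_2^2+\|Ah\|_2^2 .
\]
This is the lower bound.

Theorem \ref{thm:main}(b) follows from Lemmas \ref{lem:direction} and \ref{lem:null}, applied with a minimizing $t$ in \eqref{M}.

For Theorem \ref{thm:main}(a), suppose $M(k,\ell)>1$. For each $t$, some $\lambda$ satisfies the inequality in \eqref{B} strictly with $b=0$. The inequality then holds in a neighborhood of $t$ with some $b>0$. Compactness of $[0,1]$ gives \eqref{B}.

Now assume \eqref{B}, and let $h=\hat x-x$. Feasibility of $x$ and $\hat x$ gives $\|Ah\|_2\le2\epsilon$. The triangle inequality gives
\[
0\ge\|x+h\|_{1,w}-\|x\|_{1,w}\ge-\langle c,|h|\rangle-2D .
\]
Fix any $\beta>D/\sqrt b$. Lemma \ref{lem:cert} provides $z$ with $\chi(z+h)\le k-1$, $\chi(z)\le\ell-1$ and
\begin{equation}\label{one}
\sqrt\kappa\,\|z\|_2\le\|z+h\|_2+\beta .
\end{equation}
By Lemma \ref{lem:soft},
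\begin{equation}\label{two}
\sqrt L\,\|z+h\|_2\le\|z+h\|_A\le\|z\|_A+\|Ah\|_2\le\sqrt U\,\|z\|_2+2\epsilon .
\end{equation}
Combining \eqref{one} and \eqref{two}, we obtain
\[
\|z\|_2\le\frac{2\epsilon+\sqrt L\,\beta}{\sqrt{\kappa L}-\sqrt U},\qquad
\|z+h\|_2\le\frac{2\sqrt\kappa\,\epsilon+\sqrt U\,\beta}{\sqrt{\kappa L}-\sqrt U}.
\]
Since $\|h\|_2\le\|z\|_2+\|z+h\|_2$, letting $\beta$ decrease to $D/\sqrt b$ proves \eqref{error}. \qed

\subsection{Proof of the Closed Form}\label{sec:closedproof}

\begin{proof}[Proof of Proposition \ref{prop:closed}]
(a) Given $t$, take $p$ and $\lambda=\lambda_t$ from Lemma \ref{lem:scalar}. For $i\in S$, the bound $f_t(u)\le t-u^2$ gives $\Phi_t(\lambda c_i)\le t+\lambda^2w_i^2/4$. For $i\notin S$ we have $c_i=-w_i$, and Lemma \ref{lem:scalar}(ii) gives
\[
f_t(u)-\lambda w_iu\le(1-w_i)f_t(u)\le(1-w_i)\theta t .
\]
Therefore
\[
F_t(\lambda)+b\lambda^2\le t(k-k')+p(1-p)(\kappa-1)(\Omega^2+4b).
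\]
Put $k_1=k'-1$ and $\ell_1=\min\{k',\ell\}-1$. Since $p\le t$ and $\ell_1\le k_1$,
\[
p(1-p)\big(\sqrt{k_1}+\sqrt{\ell_1}\big)^2\le pk_1+(1-p)\ell_1\le tk_1+(1-t)\ell_1 .
\]
The last two displays and the hypothesis give \eqref{B}.

(b) Let $t=\sqrt\ell/(\sqrt{k'}+\sqrt\ell)\le1/2$ and $\lambda=\lambda_t$. Let $\nu\ge\kappa\Omega^2$ be the number of indices of weight $1$ outside $T_0$. We define $h$ on three groups of indices and apply Lemma \ref{lem:scalar}(iii) to each.
\begin{itemize}
\item For $i\in S$, let $h_i=\lambda w_i/2$. Since $(\kappa-1)(1-t)w_i\ge1$, we have $t/h_i^2\le(\kappa-1)(1-t)$. Also $h_i^2/(1-t)\le(\kappa-1)t$. So $(d,\sigma,\tau)=(1+t/h_i^2,\ t/h_i,\ -h_i)$ is admissible, and $f_t(h_i)\ge t-h_i^2$.
\item If $w_i=0$, let $h_i=\sqrt{t(\kappa-1)}/\kappa$. The triple $(\kappa,\kappa h_i,0)$ gives $f_t(h_i)\ge\theta t$.
\item On the remaining $\nu$ indices, let $h_i=\lambda\Omega^2/(2\nu)$. Take $d=1+(\kappa-1)(1-t)$, $\sigma=\lambda/2$ and $\tau=\lambda/2-dh_i\in[0,\lambda/2]$. This gives $f_t(h_i)\ge\lambda h_i-\kappa h_i^2$.
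\end{itemize}
Then $\langle c,h\rangle=0$, and summing the three bounds gives
\[
\sum_if_t(h_i)\ge t(k-k')+t(1-t)(\kappa-1)\Omega^2\big(1-\kappa\Omega^2/\nu\big).
\]
Our choice of $t$ makes $t(1-t)(\sqrt{k'}+\sqrt\ell)^2=tk'+(1-t)\ell$. So for large $\nu$ the right side exceeds $tk+(1-t)\ell$, and Lemma \ref{lem:null} applies.
\end{proof}

\subsection{Two-Sided Constants of Two Orders}\label{sec:twosided}

The pair $(\delta_\ell,\delta_k)$ also bounds $L_\ell$ and $U_k$, which neither Theorem \ref{thm:NSW} nor Theorem \ref{thm:main} uses. For accurate support estimates we can say exactly what this extra information is worth.

\begin{thm}\label{thm:twosided}
Suppose that $w_i=1$ off $T_0$ and $\Omega>0$. Let $s<\ell<k\le n$ with $k-s\le\frac32(\ell-s)$. Put $r_j=(j-s)/\Omega^2$ and $q_j(g)=(1-g)^2+r_jg^2$.
\begin{enumerate}
\item[(a)] If no $g\in\R$ satisfies both $q_\ell(g)\le\delta_\ell^2$ and $q_k(g)\le\delta_k^2$, then every $x$ supported on $T_0$ is the unique minimizer of \eqref{WL1} for $y=Ax$ and $\epsilon=0$.
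\item[(b)] Suppose also that $(\ell-s)w_i^2\ge\Omega^2$ for all $i\in T_0$. Let $g=2\Omega^2/(\Omega^2+\nu)$, where $1\le\nu\le n-s$ is an integer. Then the conclusion of (a) fails for some matrix with $\delta_\ell^2\le q_\ell(g)$ and $\delta_k^2\le q_k(g)$.
\end{enumerate}
\end{thm}

\begin{remark}
The values of $g$ in (b) become dense in $(0,2)$ as $\Omega^2$ and $(n-s)/\Omega^2$ tend to infinity. Under the hypothesis of (b), the region in (a) is therefore asymptotically exact. The orders $as$ and $(a+1)s$ are covered when $a\ge3$.
\end{remark}

\begin{proof}
(a) Suppose recovery fails. Then some $h\ne0$ satisfies $Ah=0$ and $\|h_{T_0^c}\|_1\le\|h_{T_0}\|_{1,w}\le R$, where $R=\Omega\|h_{T_0}\|_2>0$. We must find a suitable $g$.

Let $H\supset T_0$ and $g_H=\|Ah_H\|_2^2/\|h_H\|_2^2$. Suppose that $\beta>0$ and an integer $1\le p\le n-|H|$ satisfy $\|h_{H^c}\|_1\le\beta R$ and $\|h_{H^c}\|_\infty\le\beta R/p$. We claim that
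\begin{equation}\label{basic}
\delta_{|H|+p}^2\ge(1-g_H)^2+\frac{p\,g_H^2}{\beta^2\Omega^2}.
\end{equation}
Let $v=(A^TA-I)h_H$, and let $J$ index the $p$ largest entries of $|v|$ outside $H$. Since $\langle v,h_H\rangle=(g_H-1)\|h_H\|_2^2$, we have $\|v_H\|_2\ge|1-g_H|\,\|h_H\|_2$. Since $Ah=0$,
\[
g_H\|h_H\|_2^2=|\langle v,h_{H^c}\rangle|\le\frac{\beta R}p\|v_J\|_1\le\frac{\beta\Omega}{\sqrt p}\|h_H\|_2\|v_J\|_2 .
\]
Now \eqref{basic} follows from $\|v_{H\cup J}\|_2\le\delta_{|H|+p}\|h_H\|_2$.

For $j\in\{\ell,k\}$, let $H_j=T_0\cup\{i:|h_i|>R/(j-s)\}$. Then $|H_j|=s+\xi_j(j-s)$ with $0\le\xi_j<1$. Applying \eqref{basic} with $\beta=1-\xi_j$ and $p=j-|H_j|$ gives
\begin{equation}\label{each}
\delta_j^2\ge(1-g_{H_j})^2+\frac{r_j}{1-\xi_j}\,g_{H_j}^2\ge q_j(g_{H_j}).
\end{equation}

Suppose first that $\xi_k\le1/2$. Then
\[
p:=\ell-|H_k|\ge(\ell-s)(1-3\xi_k/2)\ge(\ell-s)(1-\xi_k)^2>0 .
\]
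As $p<k-|H_k|$, we may apply \eqref{basic} to $H_k$ with this $p$ and $\beta=1-\xi_k$. This gives $\delta_\ell^2\ge q_\ell(g_{H_k})$, so $g=g_{H_k}$ works.

Suppose instead that $\xi_k>1/2$, and let $g=1/(1+r_\ell)$. This value minimizes $q_\ell$, so $q_\ell(g)\le\delta_\ell^2$ by \eqref{each}. The minimum over $u$ of $(1-u)^2+2r_ku^2$ is $1-1/(1+2r_k)$. Using \eqref{each} again, together with $r_\ell\le r_k\le\frac32r_\ell$, we get
\[
1-\delta_k^2\le\frac1{1+2r_\ell}\le\frac{1+r_\ell/2}{(1+r_\ell)^2}\le\frac{1+2r_\ell-r_k}{(1+r_\ell)^2}=1-q_k(g).
\]
So this $g$ works.

(b) Regard $w_{T_0}$ as a vector in $\R^{T_0}$, and let $v\in\R^{T_0^c}$ be the indicator of $\nu$ indices. With blocks indexed by $T_0$ and $T_0^c$, put
\[
G=\begin{pmatrix}gI&-C\\-C^T&(2-g)I\end{pmatrix},\qquad C=\frac g{\Omega^2}\,w_{T_0}v^T,\qquad h=\begin{pmatrix}w_{T_0}\\ \Omega^2v/\nu\end{pmatrix}.
\]
Since $g\nu=(2-g)\Omega^2$, we have $Gh=0$ and $\|C\|^2=g(2-g)$ in operator norm. So $G\succeq0$, and we may write $G=A^TA$. As $\langle c,h\rangle=0$, the signal $h_{T_0}$ is not a unique minimizer.

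Let $j\ge\ell$, and let $T$ be a set of size $j$ that omits $p$ indices of $T_0$. The square of $(G-I)_{TT}$ is block diagonal, and its norm is at most
\[
(1-g)^2+g^2\Omega^{-4}\|w_{T\cap T_0}\|_2^2\,(j-s+p).
\]
By hypothesis, $\|w_{T\cap T_0}\|_2^2\le\Omega^2(1-p/(j-s))$. Hence this norm is at most $q_j(g)$, and $\delta_j^2\le q_j(g)$.
\end{proof}

\section{Numerical Examples}\label{sec:examples}

The numbers in this section are evaluations of the formulas above in the limit $s\to\infty$. Sharpness refers to conditions that are valid for all $n$.

\subsection{The Classical Orders}

Take $k=4s$ and $\ell=3s$. Suppose that the support estimates divide $T_0$ into equal parts, and use the weights from Figure 1 of \cite{NSW}. The table lists the bound on $U_{3s}/L_{4s}$ supplied by each analysis. For \eqref{CG} we use $t=4$ and the inequality $U_{4s}-L_{4s}\le\frac43(U_{3s}-L_{4s})$. This inequality follows by convexity, on averaging over the subsets of size $3s$ of a support of size $4s$.

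\begin{center}
\begin{tabular}{lccc}
\hline
Weights on $T_0$ & Theorem \ref{thm:NSW} & Chen and Ge \eqref{CG} & Remark \ref{rem:4a} (sharp)\\
\hline
$1$ & $3$ & $10.7$ & $13$\\
$0.5,\ 0.25$ & $16.5$ & $51.2$ & $77.8$\\
$0.5,\ 0.4,\ 0.25$ & $16.2$ & $50.4$ & $77.2$\\
\hline
\end{tabular}
\end{center}

Applied directly, \eqref{CG} bounds the larger ratio $U_{4s}/L_{4s}$ by $13.9$, $67.9$ and $66.8$. In the two weighted rows, our condition thus allows a larger constant while using a smaller upper order.

Without weights, Theorem \ref{thm:twosided} gives the exact replacement for the condition $\delta_{3s}+3\delta_{4s}<2$ of \cite{CRT}. Recovery is guaranteed if $\delta_{3s}^2<2/3$, or $\delta_{4s}^2<3/4$, or
\[
4\sqrt{3\delta_{3s}^2-2}+3\sqrt{4\delta_{4s}^2-3}<1 .
\]
The first two alternatives are those of \cite{CZ}. The third adds, for example, the pair $(\delta_{3s},\delta_{4s})=(0.82,\,0.868)$, which violates both.

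\subsection{A Small Upper Order}

Consider one support estimate of size $s$, with accuracy $0.9$ and weight zero, and let $\kappa=3$. Then $\Omega^2=s/10$ and $k'=k-23s/30$. By Proposition \ref{prop:closed}, the sharp condition in the range $\ell\le k'$ is
\[
\sqrt{k-23s/30}+\sqrt\ell>\sqrt{s/5}.
\]
It holds for $k=0.82s$ and $\ell=0.05s$. For the same ratio, \eqref{CG} needs $k=\ell>16s/15$, and Theorem \ref{thm:NSW} needs $k>2s$ and $\ell>s$. Here the order of the upper bound drops by a factor of about twenty.

\section{Discussion}\label{sec:discussion}

We have determined when a lower isometry bound of one order and an upper bound of another guarantee recovery by weighted $\ell_1$-minimization. The answer holds for all weights and all orders. The last example shows that good prior information can reduce the required upper order much more than the lower one, an effect that a single-order condition cannot express.

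Two questions remain open. Theorem \ref{thm:main} does not decide the window $-1<M\le1$, so at a fixed $s$ a special argument such as that of \cite{CZ} can still gain up to two units in the orders. Also, the theorem is optimal among conditions on $L_k$ and $U_\ell$ only. For two-sided constants we have found the exact region in the setting of Theorem \ref{thm:twosided}, but not for inaccurate support estimates or widely separated orders.

\begin{thebibliography}{99}

\bibitem{AE} J.-P. Aubin and I. Ekeland. Estimates of the duality gap in nonconvex optimization. \emph{Math. Oper. Res.}, 1, 1976.

\bibitem{BRT} P. J. Bickel, Y. Ritov, and A. B. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.}, 37, 2009.

\bibitem{BCT} J. D. Blanchard, C. Cartis, and J. Tanner. Compressed sensing: How sharp is the restricted isometry property? \emph{SIAM Rev.}, 53, 2011.

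\bibitem{BT} J. D. Blanchard and A. Thompson. On support sizes of restricted isometry constants. \emph{Appl. Comput. Harmon. Anal.}, 29, 2010.

\bibitem{BCPT} E. G. Boman, D. Chen, O. Parekh, and S. Toledo. On factor width and symmetric $H$-matrices. \emph{Linear Algebra Appl.}, 405, 2005.

\bibitem{CZ} T. T. Cai and A. Zhang. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. \emph{IEEE Trans. Inform. Theory}, 60, 2014.

\bibitem{CRT} E. J. Cand\`es, J. Romberg, and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. \emph{Comm. Pure Appl. Math.}, 59, 2006.

\bibitem{CG} W. Chen and H. Ge. Recovery of signals by a weighted $\ell_2/\ell_1$ minimization under arbitrary prior support information. arXiv:1706.09615, 2017.

\bibitem{CL} W. Chen and Y. Li. Recovery of signals under the high order RIP condition via prior support information. arXiv:1603.03464, 2016.

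\bibitem{Douglas} R. G. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. \emph{Proc. Amer. Math. Soc.}, 17, 1966.

\bibitem{FL} S. Foucart and M.-J. Lai. Sparsest solutions of underdetermined linear systems via $\ell_q$-minimization for $0<q\le1$. \emph{Appl. Comput. Harmon. Anal.}, 26, 2009.

\bibitem{FMSY} M. P. Friedlander, H. Mansour, R. Saab, and \"O. Y{\i}lmaz. Recovering compressively sampled signals using partial support information. \emph{IEEE Trans. Inform. Theory}, 58, 2012.

\bibitem{GCN} H. Ge, W. Chen, and M. K. Ng. Uniform RIP bounds for recovery of signals with partial support information by weighted $\ell_p$-minimization. \emph{CSIAM Trans. Appl. Math.}, 5:18--57, 2024.

\bibitem{GCGL} Y. Ge, W. Chen, H. Ge, and Y. Li. Weighted $\ell_p$-minimization for sparse signal recovery under arbitrary support prior. \emph{Anal. Theory Appl.}, 37:289--310, 2021.

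\bibitem{MY} H. Mansour and \"O. Y{\i}lmaz. Weighted-$\ell_1$ minimization with multiple weighting sets. arXiv:1205.6845, 2012.

\bibitem{NSW} D. Needell, R. Saab, and T. Woolf. Weighted $\ell_1$-minimization for sparse recovery under arbitrary prior information. arXiv:1606.01295, 2016.

\bibitem{RN} A. Ramachandra and K. Natarajan. Tight probability bounds with pairwise independence. arXiv:2006.00516, 2020.

\bibitem{VL} N. Vaswani and W. Lu. Modified-CS: Modifying compressive sensing for problems with partially known support. \emph{IEEE Trans. Signal Process.}, 58, 2010.

\bibitem{ZL} R. Zhang and S. Li. A proof of conjecture on restricted isometry property constants $\delta_{tk}$ $(0<t<\frac43)$. \emph{IEEE Trans. Inform. Theory}, 64, 2018.

\bibitem{RYZ} R. Y. Zhang. Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO. arXiv:2608.29018, 2026.

\bibitem{ZSL} R. Y. Zhang, S. Sojoudi, and J. Lavaei. Sharp restricted isometry bounds for the inexistence of spurious local minima in nonconvex matrix recovery. arXiv:1901.01631, 2019.

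\end{thebibliography}

\end{document}
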